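# Accelerated Byzantine-Resilient Federated Zero-Order Optimization at the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present CAP-0, a zero-order federated learning algorithm that converges at Nesterov's accelerated rate, up to logarithmic factors, while exchanging $O(D)$ scalars per client and round. Here $D$ is the intrinsic dimension of the task, i.e., the dimension of a random subspace that contains a good model. The guarantee covers all smooth convex losses and involves neither the number of parameters nor the rank or trace of the Hessian. It withstands Byzantine clients that know the data and the shared seed from the start. The proof rests on an embedding theorem: on a spherical cap in a random subspace of dimension $O(D)$, the loss keeps its smoothness constant up to a logarithmic factor.

## 1 Introduction

In Federated Learning (FL) [2], clients train a common model on their local data under the coordination of a federator. Two obstacles are the cost of exchanging $d$-dimensional updates and the presence of Byzantine clients, whose messages are arbitrary [3], [4].

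Delgado Neto, Egger, Bakshi and Bitar [1] addressed both with CyBeR-0. Its clients report loss differences along random directions generated from a shared seed, and the federator takes a trimmed mean for each direction. CyBeR-0 fine-tunes RoBERTa-large, where $d\approx 3.5\cdot10^8$, with 20,000 scalars per client. Its convergence theorems, however, require more than $d$ scalars. Following [5], [6], the authors attribute the gap to a low intrinsic dimension.

The intrinsic dimension $D$ is measurable: one trains in a random subspace and enlarges it until the target performance is reached [7], [9]. For RoBERTa-large, a few hundred dimensions suffice on some tasks [8]. It is natural to ask whether optimization then costs only as much as in dimension $D$. This does not follow from the definition. The map from subspace coordinates to models stretches distances by about $\sqrt{d/D}$, so it can multiply the smoothness constant by $d/D$ and the disagreement between clients by $\sqrt{d/D}$.

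The shared seed causes a second difficulty. The proofs in [1] average over the current directions with the current model held fixed. The independence this requires is lost when Byzantine clients can compute all future directions.

We resolve both issues with CAP-0, which trains on a spherical cap inside a random subspace. Suppose that the global loss $F$ is convex and $L$-smooth, and that a random $D$-dimensional subspace contains an $\varepsilon$-optimal model whose coefficient vector has norm $R$. Consider $m$ clients with $n$ samples each, heterogeneity $\zeta$, gradient noise $\sigma$ and Byzantine fraction at most $\beta\le1/3$. After $T$ rounds of $O(D)$ scalars,

$$F(w^T)-F^*\le 2\varepsilon+\tilde O\left(\frac{LR^2}{T^2}+R\sqrt\beta\Big(\zeta+\frac{\sigma}{\sqrt n}\Big)+R\sigma\sqrt{\frac{D}{nm}}\right).$$

The hidden factors are powers of $\log T$. Under $\lambda$-quadratic growth, $\tilde O(\sqrt{L/\lambda})$ rounds suffice.

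To our knowledge, the result is new even for a single machine without faults. There it replaces $d$ by $D$ in the accelerated zero-order bound of Nesterov and Spokoiny [10], with no further assumption on the loss.

**Table 1.** Loss evaluations or scalars per client, up to logarithmic factors. Byzantine-resilient methods converge to an error floor.

| Method | Cost | Assumptions besides smoothness | Byzantine clients |
|---|---|---|---|
| Nesterov and Spokoiny [10] | $d\sqrt{L\lVert w^0-w^*\rVert^2/\varepsilon}$ | convex | no |
| Yue et al. [11] | $\mathrm{ED}_{1/2}\,\varepsilon^{-1/2}+d\,\varepsilon^{-2/7}$ | convex, Lipschitz Hessian, $\operatorname{tr}\sqrt{\nabla^2F}\le \mathrm{ED}_{1/2}$ | no |
| MeZO [6] | $r_{\rm eff}L/\lambda$ | PL inequality, Hessian bound of effective rank $r_{\rm eff}$ | no |
| CyBeR-0 [1] | $dL/\lambda$ | strongly convex | yes |
| Theorem 5.6 | $D\sqrt{LR^2/\varepsilon}$ | convex | yes, seed known |
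| Theorem 5.7 | $D\sqrt{L/\lambda}$ | convex, quadratic growth | yes, seed known |

## 2 Problem Setting

**Notation.** Vector norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $C_0,C_1,K_1,K_2,\dots$ are absolute and fixed.

**Federated Learning.** There are $m$ clients, of which a set $\mathcal H$ of size $h$ is honest. Each $i\in\mathcal H$ holds $n$ samples from its own distribution $\mathsf D_i$. All samples are independent, and they are reused in every round. The loss $f(w;\gamma)$ is continuously differentiable in $w\in\mathbb R^d$. Let $\hat F_i$ and $F_i$ be the empirical and population losses of client $i$. Starting from a model $w^0$, the goal is to minimize

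$$F(w)=\frac1h\sum_{i\in\mathcal H}F_i(w),\qquad F^*=\inf_w F(w)>-\infty .$$

**Adversarial Model.** We model the shared seed as a random matrix $A$ that is independent of the data. The losses and the set $\mathcal H$ are fixed before $A$ is drawn.

**Definition 2.1 (Attack Model).** At most $\lfloor\beta m\rfloor$ clients are Byzantine, where $0\le\beta<1/2$. They know $A$ and all honest data before training starts, have unlimited computing power, and send arbitrary messages.

We write $\kappa=2\beta/(1-2\beta)$.

**Intrinsic Dimension.** Fix $\varepsilon>0$ with $F(w^0)>F^*+\varepsilon$, and let $\mathcal C=\{w:F(w)\le F^*+\varepsilon\}$.

**Definition 2.2 (Intrinsic Pair, after [7], [9]).** For a standard Gaussian $Z\in\mathbb R^{d\times D}$, let

$$N=\min\big\{\|a\|:\ w^0+Za/\sqrt D\in\mathcal C\big\},$$

with $N=\infty$ if no such $a$ exists. We call $(D,R)$ an *$\varepsilon$-intrinsic pair* if $P(N<\infty)\ge0.9$ and $R$ is a median of $N$.

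The smallest such $D$ is the threshold training dimension of [9]. Our results hold for every intrinsic pair. The scaling by $\sqrt D$ preserves the squared norm of a fixed gradient in expectation, so $R$ plays the role of the distance to a solution.

## 3 Robust Zero-Order Learning on a Random Cap

CAP-0 has a dimension parameter $k$ and a radius $r$. The seed determines a matrix $A\in\mathbb R^{d\times(k+1)}$ with independent $\mathcal N(0,1/k)$ entries. The algorithm uses no other randomness.

**Definition 3.1 (Cap Parametrization).** Let $\rho=10r$ and $\mathcal A=\{a\in\mathbb R^k:\|a\|\le r\}$. For $\|a\|<\rho$, set

$$\tau(a)=\sqrt{\rho^2-\|a\|^2},\qquad p(a)=(a,\tau(a)),\qquad W(a)=w^0+Ap(a).$$

The *reduced loss* is $\varphi(a)=F(W(a))$. Let $J(a)\in\mathbb R^{(k+1)\times k}$ be the Jacobian of $p$. The *perturbation directions* at $a$ are the columns of $AJ(a)$, namely

$$z_j(a)=Ae_j-\frac{a_j}{\tau(a)}Ae_{k+1},\qquad j=1,\dots,k.$$

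**Definition 3.2 (Zero-Order Report).** At $a\in\mathcal A$, an honest client $i$ reports the $k$ numbers

$$g_i^{(j)}(a)=\frac{\hat F_i(W(a)+\mu z_j(a))-\hat F_i(W(a)-\mu z_j(a))}{2\mu}.$$

As in [1], $\mu=0$ stands for the directional derivative. We denote by $\omega$ a bound on the distance between the transmitted vector $g_i(a)$ and its value for $\mu=0$.

The tolerance $\omega$ accounts for finite differences and rounding. If $\hat F_i$ is $L'$-smooth, the $j$-th finite difference has error at most $\mu L'\|z_j(a)\|^2/2$. This can be made arbitrarily small without additional evaluations.

**Definition 3.3 (Trimmed Mean [4]).** The aggregate $\hat g(a)\in\mathbb R^k$ is computed coordinate by coordinate. The federator discards the $\lfloor\beta m\rfloor$ largest and the $\lfloor\beta m\rfloor$ smallest of the $m$ received values, and averages the rest.

---

**Algorithm 1: CAP-0**

**Input:** start $a_0\in\mathcal A$, trust radius $r'$, grid precision $\delta$, step parameter $\Lambda$, number of rounds $T$.

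Set $\mathcal A'=\{a\in\mathcal A:\|a-a_0\|\le r'\}$ and $x_0=u_0=a_0$. For $t=0,\dots,T-1$, with $\theta_t=2/(t+2)$:

1. **All parties** compute $y_t=(1-\theta_t)x_t+\theta_tu_t$. They round each coordinate toward zero to a multiple of $\delta/\sqrt k$, which gives $\hat y_t$.
2. **Client $i$** sends $g_i(\hat y_t)$.
3. **The federator** broadcasts $\hat g_t=\hat g(\hat y_t)$.
4. **All parties** set $u_{t+1}=\Pi_{\mathcal A'}\big(u_t-\frac{t+1}{4\Lambda}\hat g_t\big)$ and $x_{t+1}=(1-\theta_t)x_t+\theta_tu_{t+1}$.

**Output:** $x_T$ and the model $w^T=W(x_T)$.

---

**Computation Procedure.** Apart from the rounding, Steps 1 and 4 form a standard accelerated scheme [12]. The rounding satisfies $\|\hat y_t-y_t\|\le\delta$ and confines all queries to the finite grid $\mathcal G=\mathcal A\cap(\delta/\sqrt k)\mathbb Z^k$.

### 3.1 Properties of CAP-0

**Byzantine Resilience.** Our guarantees hold on one event determined by $A$ and the honest data. On this event they hold for all sequences of Byzantine messages at once, including those chosen with knowledge of the seed.

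**Communication Efficiency.** In each round, every client sends and receives $k=O(D)$ scalars. The final model is described by the seed and $k$ coefficients.

**Memory Efficiency.** A round takes $2k$ evaluations of the local loss. As in [1], [6], the columns of $A$ are regenerated from the seed and added to the model in place. A client stores only $O(k)$ numbers beyond what inference requires.

## 4 Examples

**Arbitrary Losses.** For $D=64d$, the smallest singular value of $Z/\sqrt D$ is at least $1/2$ with probability above $0.9$. Every loss therefore has an intrinsic pair with $D=64d$ and $R\le2\operatorname{dist}(w^0,\mathcal C)$. Thus our bounds include the classical accelerated ones up to logarithmic factors.

**Low Intrinsic Dimension with High Effective Rank.** Let $x_1,\dots,x_M$ be unit vectors, let $\mathcal K=\{w:\langle x_j,w\rangle\ge1\text{ for all }j\}$, and let $w^*\in\mathcal K$. Take $w^0=0$ and the convex, 1-smooth loss $F=\frac12\operatorname{dist}(\cdot,\mathcal K)^2$.

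By the Johnson–Lindenstrauss lemma, if $D\ge C\|w^*\|^2\log(2M)$, then with probability at least $0.9$ the vector $a=2Z^\top w^*/\sqrt D$ satisfies $Za/\sqrt D\in\mathcal K$ and $\|a\|\le4\|w^*\|$. For $x_j=(e_j+e_d)/\sqrt2$, $j<d$, and $w^*=\sqrt2e_d$, this gives $D=O(\log d)$ and $R=O(1)$ for every $\varepsilon$.

On the other hand, all $d-1$ constraints are active, with positive multipliers, at the projection of $w^0$ onto $\mathcal K$. So $\nabla^2F(w^0)$ has $d-1$ eigenvalues equal to one. Bounds based on the Hessian trace are linear in $d$ for this loss, whereas ours is logarithmic.

**Why a Flat Subspace Is Not Enough.** Fix $k$, take $w^0=0$ and let $d\to\infty$. Then $\|Ap\|=(1+o(1))\sqrt{d/k}\,\|p\|$ uniformly in $p$. This has two consequences.

First, if two local losses differ by $\zeta\sqrt{1+\|w\|^2}$, their gradients differ by at most $\zeta$. Their gradients with respect to $p$ differ by about $\zeta\sqrt{d/k}$.

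Second, apply a 1-smooth Huber function with maximal slope $\sqrt{k/d}$ to $(\|w\|-\sqrt{d/k})_+$. The result is convex and 1-smooth in $w$. As a function of $p$, it tends to the non-differentiable function $(\|p\|-1)_+$.

Both effects act through $\|p\|$, which CAP-0 holds constant.

## 5 Theoretical Analysis

We first show that the reduced loss is smooth. It need not be convex, so we also provide a substitute for convexity. We then bound the aggregation error and derive the convergence rates.

### 5.1 Preliminaries

**Assumption 5.1 (Convexity and Smoothness).** $F$ is convex and $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$.

The local losses need not be convex.

**Assumption 5.2 (Intrinsic Dimension).** $(D,R)$ is an $\varepsilon$-intrinsic pair, and $\varepsilon\le LR^2$.

If $\varepsilon>LR^2$, then $w^0$ is already $C\varepsilon$-optimal by Lemma A.2 and (4) below.

**Assumption 5.3 (Heterogeneity and Noise).** For all $w$, we have $\frac1h\sum_{i\in\mathcal H}\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2$. For $\gamma\sim\mathsf D_i$, the vector $\nabla f(w;\gamma)-\nabla F_i(w)$ has mean zero and norm at most $\sigma$.

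### 5.2 Embedding Theorem

Define

$$B(a,b)=\varphi(b)-\varphi(a)-\langle\nabla\varphi(a),b-a\rangle,\qquad G(a)=\sqrt{L(\varphi(a)-F^*+\varepsilon)} .$$

**Theorem 5.4 (Embedding).** *There are absolute constants $K_1,K_2\ge1$ with the following property. Let Assumptions 5.1 and 5.2 hold, and let $r=K_1R$ and $k\ge K_2D$. Then, with probability at least $1-Ce^{-ck}$:*

*(i) For all distinct $a,b\in\mathcal A$, we have $G(a)\le CLr$, $\|\nabla\varphi(a)\|\le CG(a)$, and*

$$-\frac{C\,G(a)}{r}\|b-a\|^2\ \le\ B(a,b)\ \le\ CL\|b-a\|^2\log\frac{6r}{\|b-a\|}.$$

*(ii) For every $a_0\in\mathcal A$ there is a $\frac12$-Lipschitz map $q:\mathcal A\to\mathcal A$ such that $\|q(a_0)-a_0\|\le9\operatorname{dist}(W(a_0),\mathcal C)$ and*

$$\varphi(a)+\langle\nabla\varphi(a),q(a)-a\rangle\le F^*+\varepsilon\qquad\text{for all }a\in\mathcal A.$$

Appendix A.1 contains the proof.

The upper bound in (i) is the central statement. The chain rule would give a smoothness constant of order $Ld/k$. A bound of order $L$ is what one would obtain from a Hessian of effective rank $O(k)$, and here it holds without any such hypothesis.

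The lower bound in (i) says that the negative curvature of $\varphi$ fades as the loss decreases. Part (ii) is the usual gradient inequality, with a target $q(a)$ that moves slowly with $a$.

### 5.3 Robustness Error Bound

**Theorem 5.5 (Robustness Error Bound).** *Let Assumption 5.3 hold, let $0<\delta\le r$, and set $\chi=\log(7r/\delta)$. With probability at least $1-5e^{-k}$, for all $a\in\mathcal G$ and all Byzantine messages, $\|\hat g(a)-\nabla\varphi(a)\|\le\Delta$, where*

$$\Delta=C\sqrt\chi\left(\sqrt\kappa\Big(\zeta+\frac\sigma{\sqrt n}\Big)+\sigma\sqrt{\frac{(1+\kappa)k\chi}{nm}}\right)+(1+\sqrt\kappa)\,\omega .$$

Appendix A.2 contains the proof.

### 5.4 Convergence Analysis

In this subsection, Assumptions 5.1–5.3 hold, $r=K_1R$ and $k\ge K_2D$. We set $\Lambda=K_3L\chi$ for a sufficiently large absolute constant $K_3$.

**Theorem 5.6 (Convergence, Convex Losses).** *Run Algorithm 1 for $T\ge2$ rounds with $a_0=0$, $r'=r$ and $\delta=r/T^2$, so that $\chi=\log(7T^2)$. With probability at least $1-Ce^{-ck}$, for every behavior of the Byzantine clients,*

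$$F(w^T)-F^*\le2\varepsilon+C\,\frac{LR^2\log^2T}{T^2}+CR\Delta .$$

Appendix A.3 contains the proof. With $k=\lceil K_2D\rceil$, an error of $O(\varepsilon+R\Delta)$ is reached with $\tilde O(D\sqrt{LR^2/\varepsilon})$ loss evaluations and scalars per client. For one machine that can evaluate $F$, we have $\Delta=\omega$, so the floor is arbitrarily small.

Next, suppose that $F$ attains its minimum and has *$\lambda$-quadratic growth*, i.e., $F(w)-F^*\ge\frac\lambda2\operatorname{dist}(w,\operatorname{argmin}F)^2$ for all $w$. This is weaker than the strong convexity used in [1] and allows a large set of minimizers.

**Theorem 5.7 (Convergence, Quadratic Growth).** *Let $F$ have $\lambda$-quadratic growth. For suitable absolute constants $K_4,K_5,K_6$, set*

$$\ell=\log\frac{2L^2R^2}{\lambda\varepsilon},\qquad T=\Big\lceil K_4\,\ell\sqrt{L/\lambda}\Big\rceil,\qquad\delta=\frac{\sqrt{\varepsilon/L}}{T^2},\qquad\Gamma_j=2^{-j}K_5LR^2 .$$

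*For $j=0,1,\dots$, as long as $\Gamma_j\ge8\varepsilon+K_6\Delta^2/\lambda$, run Algorithm 1 with $r'=\min\{2r,36\sqrt{2\Gamma_j/\lambda}\}$. Start the first run at $0$ and each later run at the previous output, keeping the same $A$. This takes $O(\ell^2\sqrt{L/\lambda})$ rounds in total. With probability at least $1-Ce^{-ck}$, for every behavior of the Byzantine clients, the final model $w$ satisfies*

$$F(w)-F^*\le8\varepsilon+K_6\Delta^2/\lambda .$$

Appendix A.4 contains the proof.

**Sharpness.** By the first example of Section 4, lower bounds for general smooth convex problems apply to our setting. Up to logarithmic factors, the numbers of rounds in both theorems match the high-dimensional lower bounds for methods that receive one full gradient per round [14]. For $\beta\le1/3$, the heterogeneity term $\tilde O(\beta\zeta^2/\lambda)$ in Theorem 5.7 matches the lower bound $\Omega(\beta\zeta^2/\lambda)$ of [15], which allows unlimited communication. We do not claim that the statistical terms or the total count $kT$ are optimal.

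## 6 Related Work

**Zero-Order Optimization.** The classical complexity bounds are linear in $d$ [10]. Improvements typically assume a small effective rank, trace or nuclear norm of the Hessian [6], [11], [16], [17]. The closest accelerated result is that of Yue et al. [11], whose bound for general convex losses needs a Lipschitz Hessian and retains a term linear in $d$. These results are incomparable with ours. They can be better when the spectrum decays quickly, and they give no saving in the second example of Section 4.

**Intrinsic Dimension.** The notion is due to Li et al. [7]. Larsen et al. [9] used Gordon's theorem to describe when a random subspace meets a sublevel set. Our concern is the cost of finding a point in the intersection. Random embeddings have also been used for functions that depend on a fixed low-dimensional projection [18] and for non-smooth zero-order optimization [19].

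**Communication Efficiency.** The exchange of scalars along seeded directions goes back to [5] and was reduced to one bit per step in [20]. Federated training in a fixed flat random subspace appears in [21], [22]. Our reports and their per-direction trimmed mean are taken from [1].

**Byzantine Resilience.** Egger et al. [23] extend CyBeR-0 to heterogeneous non-convex problems, with bounds that depend on $d$. Random projections for robust aggregation are also studied in [24]. Accelerated robust methods that use full gradients are given in [25], [26], and [25] names the zero-order case as future work. Our grid argument follows the covering arguments of [1], [4]. Inequality (7) is a version of the trimmed-mean bound in [27].

**Proof Techniques.** Lemma A.1 uses Schechtman's symmetry argument [28]. Lemma A.3 uses a nonlinear change of variables in Gaussian space, in the spirit of [29]. We have not seen that inequality or Theorem 5.4 elsewhere. We treat gradient errors as in [13] and the moving target by the path-length argument of [30].

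## 7 Conclusion

For smooth convex losses, the intrinsic dimension can replace the number of parameters in accelerated zero-order optimization. This remains true with heterogeneous data and with Byzantine clients that know the seed.

The analysis requires global convexity and smoothness, so it does not directly cover the language models fine-tuned in [1]. The algorithm must be tuned to $L$, $R$ and an upper bound on $D$. Its constants are not optimized, and we have not tested it experimentally. Adapting to unknown parameters and removing the factor $\sqrt\chi$ from the error floor are left open.

## Appendix A: Proofs

Translate so that $w^0=0$, and let $z$ be a standard Gaussian vector in $\mathbb R^d$. We use four published facts.

- **Gaussian concentration.** If $\psi$ is 1-Lipschitz, then $P(\psi(z)\ge\mathbb E\psi(z)+x)\le e^{-x^2/2}$.
- **Dudley's inequality** [31, Thm. 8.1.6]. Suppose that a process on the unit sphere of $\mathbb R^j$ satisfies $P(|X_a-X_b|\ge x)\le2e^{-x^2/(2\|a-b\|^2)}$. Then $\sup_{a,b}|X_a-X_b|\le C(\sqrt j+x)$ with probability at least $1-2e^{-x^2}$.
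- **Gordon's inequality** [32]. For a closed set $\Omega$ of unit vectors and a standard Gaussian $Z\in\mathbb R^{d\times k}$, we have $\mathbb E\min_{u\in\Omega}\|Z^\top u\|\ge\sqrt{k-1}-\mathbb E\sup_{u\in\Omega}\langle u,z\rangle$.
- **Vector Hoeffding inequality** [33, Thm. 3.5]. The average $\xi$ of $j$ independent centered vectors of norm at most $\sigma$ satisfies $P(\|\xi\|\ge x)\le2e^{-jx^2/(2\sigma^2)}$.

### A.1 Proof of Theorem 5.4

We need three lemmas.

**Lemma A.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz and let $Z\in\mathbb R^{d\times j}$ be standard Gaussian. With probability at least $1-4e^{-x^2}$,*

$$\sup_{\|a\|=1}|\psi(Za)-\mathbb E\psi(z)|\le C(\sqrt j+x).$$

*Proof.* For unit vectors $a,b$, the vectors $U=Z(a+b)/2$ and $V=Z(a-b)/2$ are independent, because $a+b\perp a-b$. Given $U$, the increment $\psi(U+V)-\psi(U-V)$ is an odd, 2-Lipschitz function of $V\sim\mathcal N(0,\frac14\|a-b\|^2I)$. By Gaussian concentration, $X_a=\psi(Za)$ satisfies the hypothesis of Dudley's inequality. Combine that inequality with Gaussian concentration at one fixed $a$. ∎

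**Lemma A.2.** *Let $s_0=R/\sqrt D$. There is an absolute constant $C_0\ge1$ such that $\mathbb E\operatorname{dist}(sz,\mathcal C)\le C_0R$ for all $0\le s\le s_0$.*

*Proof.* Take independent copies $Z_1,Z_2$ of the matrix in Definition 2.2, with minimal norms $N_1,N_2$. With probability at least $0.5\cdot0.4=0.2$, we have $N_1\le R\le N_2<\infty$. On this event, let $a_1,a_2$ be the minimizers.

For $\alpha\in[0,1]$, the matrix $[Z_1\ Z_2]/\sqrt D$ maps $((1-\alpha)a_1,\alpha a_2)$ into the convex set $\mathcal C$. By continuity, one of these vectors has norm exactly $R$. Thus the 1-Lipschitz function $\psi(w)=\operatorname{dist}(s_0w,\mathcal C)/s_0$ vanishes at $[Z_1\ Z_2]a$ for some unit vector $a\in\mathbb R^{2D}$.

Since $4e^{-4}<0.2$, Lemma A.1 with $x=2$ gives $\mathbb E\psi(z)\le C(\sqrt{2D}+2)$. This proves the claim for $s=s_0$. The function $s\mapsto\mathbb E\operatorname{dist}(sz,\mathcal C)$ is convex and even, hence nondecreasing for $s\ge0$. ∎

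The next lemma replaces assumptions on the Hessian. It bounds the curvature of a convex function along a random direction in terms of its radial derivative and its gradient norm.

**Lemma A.3.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex with a 1-Lipschitz gradient. Let $U\sim\mathcal N(0,s^2I)$ and $V\sim\mathcal N(0,v^2I)$ be independent, with $s,v>0$. Put $g_\pm=\nabla\psi(U\pm V)$, $\bar g=(g_++g_-)/2$ and $\tilde g=g_+-g_-$. Then*

$$\mathbb E\exp\left(\frac{3\langle\tilde g,V\rangle}{16v^2}-\frac{\langle\bar g,U\rangle+\|\bar g\|^2/2}{s^2}\right)\le1 .$$

*Proof.* Consider the Lipschitz map $S(U,V)=(U+\bar g,\ V-\tilde g/4)$ on $\mathbb R^{2d}$, with components $S_1,S_2$. We show that it is injective and does not decrease volume.

For two inputs, let a prime denote the difference between the corresponding quantities. Then

$$2\langle S_1',U'\rangle+4\langle S_2',V'\rangle=2\|U'\|^2+4\|V'\|^2+\langle g_+',U'-V'\rangle+\langle g_-',U'+V'\rangle .$$

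Co-coercivity of $\nabla\psi$ gives $\langle g_\pm',U'\pm V'\rangle\ge\|g_\pm'\|^2$. Hence

$$\langle g'_\pm,U'\mp V'\rangle\ge\|g'_\pm\|^2\mp2\langle g'_\pm,V'\rangle\ge-\|V'\|^2.$$

So $2\langle S_1',U'\rangle+4\langle S_2',V'\rangle\ge2\|U'\|^2+2\|V'\|^2$, and $S$ is injective.

For almost every $(U,V)$, the Hessians $H_\pm=\nabla^2\psi(U\pm V)$ exist, are symmetric and satisfy $0\preceq H_\pm\preceq I$. With $P=H_++H_-$ and $Q=H_+-H_-$, the Jacobian of $S$ is

$$\begin{pmatrix}I+P/2&Q/2\\-Q/4&I-P/4\end{pmatrix}.$$

By the Schur complement formula, its determinant is

$$\det\Big(I+\frac P2\Big)\det\Big(I-\frac P4+\frac18Q\Big(I+\frac P2\Big)^{-1}Q\Big)\ \ge\ \det\Big(I+\frac P2\Big)\det\Big(I-\frac P4\Big)\ \ge\ 1 .$$

The last step uses $(1+x/2)(1-x/4)\ge1$ for $x\in[0,2]$.

Let $\pi$ be the density of $(U,V)$. The area formula for injective Lipschitz maps now gives $\mathbb E[\pi(S(U,V))/\pi(U,V)]=\int\pi\circ S\le1$. The logarithm of this ratio is

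$$\frac{\langle\tilde g,V\rangle/4-\|\tilde g\|^2/32}{v^2}-\frac{\langle\bar g,U\rangle+\|\bar g\|^2/2}{s^2}.$$

Co-coercivity gives $\|\tilde g\|^2\le2\langle\tilde g,V\rangle$, and the lemma follows. ∎

We now prove the theorem. Write $\Psi(p)=F(Ap)$ and $\mathcal S=\{p\in\mathbb R^{k+1}:Ap\in\mathcal C\}$. Both are convex. Let $A_1$ consist of the first $k$ columns of $A$. The support function $H(u)=\sup_{w\in\mathcal C}\langle u,w\rangle$ satisfies

$$\langle u,w\rangle-H(u)\le\operatorname{dist}(w,\mathcal C)\qquad\text{for all } w \text{ and all unit vectors } u.\tag{1}$$

**Step 1: three events.** Set $K_1=8C_0$, so that $r=8C_0R$ and $\rho=80C_0R$. Take $K_2$ large enough that $4\rho/\sqrt k\le s_0$. For an absolute constant $C_1$, and after increasing $K_2$ if necessary, each of the following events has probability at least $1-Ce^{-ck}$.

- **(E1)** $\operatorname{dist}(Ap,\mathcal C)\le C_1\rho$ whenever $\|p\|\le4\rho$.
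- **(E2)** $\operatorname{dist}(2\rho Ae_{k+1},\mathcal C)\le r/4$.
- **(E3)** $\|A_1^\top u\|\ge1/2$ for all $u\in\Omega=\{u:\|u\|=1,\ H(u)\le C_1\rho\}$.

For (E1), apply Lemma A.1 with $x=\sqrt k$ to $\operatorname{dist}(s\,\cdot,\mathcal C)/s$, where $s=4\rho/\sqrt k$, and bound the mean by Lemma A.2. This covers $\|p\|=4\rho$, and convexity extends the bound to the ball.

For (E2), the distance is a $(2\rho/\sqrt k)$-Lipschitz function of a standard Gaussian vector. Its mean is at most $C_0R=r/8$, so Gaussian concentration applies.

For (E3), the set $\Omega$ is deterministic and closed. By (1) and Lemma A.2,

$$\mathbb E\sup_{u\in\Omega}\langle u,z\rangle\le\frac{C_1\rho+C_0R}{s_0}\le C\sqrt D .$$

For large $K_2$, Gordon's inequality gives $\mathbb E\min_{u\in\Omega}\|A_1^\top u\|\ge3/4$. This minimum is a $k^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt kA_1$, so Gaussian concentration applies again.

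From now on we assume (E1)–(E3).

**Step 2: solutions at a prescribed height.** We claim:

$$\text{if } p=(a,\eta) \text{ and } \|p\|\le2\rho,\text{ then }(b,\eta)\in\mathcal S\text{ for some } b \text{ with }\|b-a\|\le2\operatorname{dist}(Ap,\mathcal C).\tag{2}$$

Let $\varrho=\operatorname{dist}(Ap,\mathcal C)$. If (2) fails, the compact convex set $\{Ap+A_1v:\|v\|\le2\varrho\}$ is strictly separated from $\mathcal C$. So there is a unit vector $u$ with

$$H(u)<\langle u,Ap\rangle-2\varrho\|A_1^\top u\|.$$

In particular $H(u)<\langle u,Ap\rangle$. By (1) and (E1) at the point $2p$,

$$H(u)<2\langle u,Ap\rangle-H(u)\le C_1\rho .$$

Thus $u\in\Omega$, and (E3) gives $\langle u,Ap\rangle-H(u)>\varrho$. This contradicts (1).

Lemma A.2 with $s=0$ gives $\operatorname{dist}(0,\mathcal C)\le r/8$. Applying (2) at $(0,0)$, and at $(0,2\rho)$ using (E2), we obtain $b_0,b_1$ with

$$(b_0,0)\in\mathcal S,\qquad(b_1,2\rho)\in\mathcal S,\qquad\|b_0\|,\|b_1\|\le r/2.\tag{3}$$

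**Step 3: proof of (ii).** Fix $a_0\in\mathcal A$. Put $\eta_0=\tau(a_0)\in[0.99\rho,\rho]$ and $\varrho=\operatorname{dist}(W(a_0),\mathcal C)$.

By (2), there is $(b',\eta_0)\in\mathcal S$ with $\|b'-a_0\|\le2\varrho$. By (3) and convexity, there is $(b'',\eta_0)\in\mathcal S$ with $\|b''\|\le r/2$. Let $\alpha=\min\{1,4\varrho/r\}$ and $b=(1-\alpha)b'+\alpha b''$. Then $(b,\eta_0)\in\mathcal S$ and $\|b-a_0\|\le2\varrho+3\alpha r/2\le8\varrho$. Also $b\in\mathcal A$. This is clear if $\alpha=1$, and otherwise $\|b\|\le r+2\varrho-\alpha r/2=r$.

Let $\bar b:[0,2\rho]\to\mathcal A$ be the piecewise affine path with $\bar b(0)=b_0$, $\bar b(\eta_0)=b$ and $\bar b(2\rho)=b_1$. It is $\frac16$-Lipschitz, and $(\bar b(\eta),\eta)\in\mathcal S$ for every $\eta$. We intersect this path with the tangent plane of the sphere at $p(a)$. For $a\in\mathcal A$, define

$$\Theta(a,\eta)=\langle p(a),(\bar b(\eta),\eta)\rangle=\eta\,\tau(a)+\langle a,\bar b(\eta)\rangle .$$

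This function increases in $\eta$ with slope at least $0.99\rho-r/6\ge9r$, and it is $4r$-Lipschitz in $a$. Moreover, $\Theta(a,0)<\rho^2<\Theta(a,2\rho)$. Hence $\Theta(a,\eta)=\rho^2$ has a unique solution $\eta(a)$, which is $\frac49$-Lipschitz in $a$. The map $q(a)=\bar b(\eta(a))$ is therefore $\frac12$-Lipschitz.

Since $|\Theta(a_0,\eta_0)-\rho^2|=|\langle a_0,b-a_0\rangle|\le8r\varrho$, we have $|\eta(a_0)-\eta_0|\le\varrho$. It follows that $\|q(a_0)-a_0\|\le9\varrho$.

Finally, the vector $(q(a),\eta(a))-p(a)$ is orthogonal to $p(a)$, and its first $k$ coordinates are $q(a)-a$. It thus equals $J(a)(q(a)-a)$. Since $\nabla\varphi(a)=J(a)^\top\nabla\Psi(p(a))$, convexity of $\Psi$ gives

$$F^*+\varepsilon\ge\Psi(q(a),\eta(a))\ge\varphi(a)+\langle\nabla\varphi(a),q(a)-a\rangle .$$

**Step 4: gradient bounds and the lower bound in (i).** We work on the larger ball $3\mathcal A$. There $\tau\ge0.95\rho$, $\|J\|\le2$ and $-I/r\preceq\nabla^2\tau\preceq0$.

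Smoothness gives $\|\nabla F(w)\|^2\le2L(F(w)-F^*)$ for all $w$. Expanding $F$ around $\Pi_{\mathcal C}(w)$ therefore yields

$$F(w)-F^*\le2\varepsilon+L\operatorname{dist}(w,\mathcal C)^2.\tag{4}$$

Together with (E1) and $\varepsilon\le LR^2$, this shows $G\le CLr$ on $3\mathcal A$.

Let $a\in3\mathcal A$, $p=p(a)$ and $g=\nabla F(Ap)$. For $\|v\|=\rho$, let $w=\Pi_{\mathcal C}(A(p+v))$. By (E1) and convexity,

$$\langle g,Av\rangle=\langle g,A(p+v)-w\rangle+\langle g,w-Ap\rangle\le C_1\rho\|g\|+\varepsilon .$$

Maximize over $v$, and use $\|g\|\le\sqrt2G(a)$ and $\varepsilon/\rho\le\sqrt{L\varepsilon}\le G(a)$. This gives

$$\|\nabla\Psi(p(a))\|\le CG(a),\qquad\|\nabla\varphi(a)\|\le CG(a).\tag{5}$$

For $a,b\in3\mathcal A$, we have $p(b)-p(a)=J(a)(b-a)-\vartheta e_{k+1}$ for some $0\le\vartheta\le\|b-a\|^2/r$. Therefore

$$B(a,b)=\big[\Psi(p(b))-\Psi(p(a))-\langle\nabla\Psi(p(a)),p(b)-p(a)\rangle\big]-\vartheta\,\partial_{k+1}\Psi(p(a)).\tag{6}$$

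The bracket is nonnegative by convexity. With (5), this proves the lower bound in (i) on all of $3\mathcal A$.

**Step 5: the upper bound in (i).** For each $j\ge1$, fix a deterministic $4^{-j}r$-net $\mathcal N_j\subset3\mathcal A$ with $|\mathcal N_j|\le(1+6\cdot4^j)^k\le e^{4jk}$.

For distinct $a,b\in\mathcal N_j$, write $p=p(a)$ and $p'=p(b)$. Since $\|p\|=\|p'\|$, the vectors $U=A(p+p')/2$ and $V=A(p-p')/2$ are independent under the unconditional law of $A$. Their coordinates have variances

$$s^2=\frac{\|p+p'\|^2}{4k}\ge\frac{0.9\rho^2}k,\qquad v^2=\frac{\|p-p'\|^2}{4k}.$$

Apply Lemma A.3 to $\psi=F/L$. By Markov's inequality, the exponent in that lemma exceeds $9jk$ with probability at most $e^{-9jk}$. A union bound shows that, with probability at least $1-\sum_je^{-jk}\ge1-2e^{-k}$, this happens for no $j$ and no pair in $\mathcal N_j$. Intersect this event with (E1)–(E3).

By Step 4, $\|\bar g\|^2\le C\rho^2$ and

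$$\langle\bar g,U\rangle=\frac1{4L}\langle\nabla\Psi(p)+\nabla\Psi(p'),p+p'\rangle\le C\rho^2 .$$

Hence $\langle\tilde g,V\rangle\le\frac{16}3v^2(9jk+Ck)$, which gives

$$\langle\nabla\Psi(p)-\nabla\Psi(p'),p-p'\rangle=2L\langle\tilde g,V\rangle\le CLj\|p-p'\|^2 .$$

By convexity, the left side bounds the bracket in (6). Using (5) and $G\le CLr$ for the remaining term, we obtain $B(a,b)\le CLj\|b-a\|^2$ for all $a,b\in\mathcal N_j$.

Now let $a,b\in\mathcal A$ be arbitrary and distinct. Put $x=\|b-a\|$ and $b_-=2a-b\in3\mathcal A$. Choose $j\ge1$ with $2^{1-j}r<x\le2^{2-j}r$. Let $a',b',b_-'$ be nearest points of $\mathcal N_j$ to $a,b,b_-$. Each is within $4^{-j}r\le x^2/(4r)\le x$ of the original point. Since $\|\nabla\varphi\|\le CLr$ on $3\mathcal A$,

$$\begin{aligned}B(a,b)+B(a,b_-)&=\varphi(b)+\varphi(b_-)-2\varphi(a)\\&\le B(a',b')+B(a',b_-')+\langle\nabla\varphi(a'),b'+b_-'-2a'\rangle+CLx^2\\&\le CLjx^2.\end{aligned}$$

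The last step uses $\|b'+b_-'-2a'\|\le x^2/r$. By Step 4, $B(a,b_-)\ge-CLx^2$. Since $j\le C\log(6r/x)$, the upper bound in (i) follows. ∎

### A.2 Proof of Theorem 5.5

**The trimmed mean.** Consider one coordinate, and let $j_0=\lfloor\beta m\rfloor\ge m-h$. Sort all received values as $X_1\le\dots\le X_m$ and the honest values as $Y_1\le\dots\le Y_h$. For $j_0<j\le m-j_0$, we have $Y_{j-(m-h)}\le X_j\le Y_j$. So the trimmed mean lies between two averages of $m-2j_0$ honest values.

By Cauchy–Schwarz, the squared distance of any such average from the honest mean $\bar Y$ is at most

$$\Big(\frac1{m-2j_0}-\frac1h\Big)\sum_j(Y_j-\bar Y)^2\le\frac\kappa h\sum_j(Y_j-\bar Y)^2 .$$

Sum over the coordinates and let $\bar g$ be the mean of the honest reports. Since the mean minimizes the sum of squared distances,

$$\|\hat g(a)-\bar g\|^2\le\frac\kappa h\sum_{i\in\mathcal H}\|g_i(a)-\nabla\varphi(a)\|^2.\tag{7}$$

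**The grid.** The cubes of side $\delta/\sqrt k$ centered at the points of $\mathcal G$ have disjoint interiors and lie in a ball of radius $3r/2$. That ball has volume at most $(\frac{3r}2\sqrt{2\pi e/k})^k$. Hence $|\mathcal G|\le(7r/\delta)^k=e^{k\chi}$. Put $Q=2k\chi$, fix $a\in\mathcal G$, and let $w=W(a)$.

**The data.** Condition on $w$, which is independent of the data. Let $\xi_i=\nabla\hat F_i(w)-\nabla F_i(w)$, and let $\bar\xi$ be their average over $\mathcal H$. These vectors vanish if $\sigma=0$. Otherwise, integrating the vector Hoeffding bound gives $\mathbb E\exp(n\|\xi_i\|^2/(4\sigma^2))\le3$.

Use independence across clients and Markov's inequality, and apply the vector Hoeffding inequality once more to $\bar\xi$. With probability at least $1-3e^{-Q}$,

$$\frac1h\sum_{i\in\mathcal H}\|\xi_i\|^2\le\frac{4\sigma^2}n\Big(\log3+\frac Qh\Big),\qquad\|\bar\xi\|^2\le\frac{2\sigma^2Q}{nh}.\tag{8}$$

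The vectors $v_i=\nabla\hat F_i(w)-\nabla F(w)$ have mean $\bar\xi$ and satisfy $\frac1h\sum_i\|v_i\|^2\le2\zeta^2+\frac2h\sum_i\|\xi_i\|^2$.

**The directions.** Write $J=J(a)$. Since $J^\top p(a)=0$, the matrix $AJ$ is independent of $w=Ap(a)$ and of the data. It is distributed as $Z(J^\top J)^{1/2}/\sqrt k$ for a standard Gaussian $Z\in\mathbb R^{d\times k}$.

For a fixed matrix $V$, the function $Z\mapsto\|Z^\top V\|_F$ is $\|V\|_F$-Lipschitz and has mean at most $\sqrt k\|V\|_F$. Hence, with probability at least $1-e^{-Q}$,

$$\|(AJ)^\top V\|_F\le2\big(1+\sqrt{2Q/k}\big)\|V\|_F\le C\sqrt\chi\,\|V\|_F.\tag{9}$$

Conditionally on $w$ and the data, apply (9) to the matrix with columns $v_i$ and to the single column $\bar\xi$. Each vector $g_i(a)-\nabla\varphi(a)$ is within $\omega$ of $(AJ)^\top v_i$. So (7) and the triangle inequality give

$$\|\hat g(a)-\nabla\varphi(a)\|\le\sqrt\kappa\left(C\sqrt\chi\Big(\frac1h\sum_i\|v_i\|^2\Big)^{1/2}+\omega\right)+C\sqrt\chi\|\bar\xi\|+\omega .$$

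By (8) and $h>m/2$, the right side is at most $\Delta$. A union bound over $\mathcal G$ gives a failure probability of at most $5e^{k\chi-Q}\le5e^{-k}$. None of these events involves the Byzantine messages. ∎

### A.3 Proof of Theorem 5.6

Assume that the conclusions of Theorems 5.4 and 5.5 hold. The rest of the argument is deterministic.

**Lemma A.4.** *Let $T\ge2$, $0<r'\le2r$ and $0<\delta\le r'/T^2$. Let $q$ be the map of Theorem 5.4(ii) for $a_0$, and suppose that $q(\hat y_t)\in\mathcal A'$ for every $t<T$. Then*

$$\varphi(x_T)-F^*\le2\varepsilon+4r'\Delta+C\,\frac{\Lambda r'^2\log T}{T^2}.$$

*Proof.* The points $x_t,y_t,u_t$ lie in $\mathcal A'$, whose diameter is at most $2r'$. Put $q_t=q(\hat y_t)$, $\varepsilon'=\varepsilon+2r'\Delta$, and

$$\varphi_t(b)=\varphi(\hat y_t)+\langle\nabla\varphi(\hat y_t),b-\hat y_t\rangle,\qquad P_t=\|u_t-q_t\|^2-\|u_{t+1}-q_t\|^2.$$

The function $x^2\log(6r/x)$ is increasing on $(0,2r]$. So Theorem 5.4(i) gives

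$$B(a,b)\le CL\chi\max\{\|b-a\|,\delta\}^2\qquad\text{for all }a,b\in\mathcal A.\tag{10}$$

We have $x_{t+1}-y_t=\theta_t(u_{t+1}-u_t)$ and $\|\hat y_t-y_t\|\le\delta$. For large $K_3$, inequality (10) therefore implies

$$\varphi(x_{t+1})\le(1-\theta_t)\varphi_t(x_t)+\theta_t\varphi_t(u_{t+1})+\Lambda\theta_t^2\|u_{t+1}-u_t\|^2+\Lambda\delta^2.\tag{11}$$

*The term $\varphi_t(u_{t+1})$.* The optimality condition of the projection, tested at $q_t\in\mathcal A'$, gives

$$\langle\hat g_t,u_{t+1}-q_t\rangle\le\frac{2\Lambda}{t+1}\big(P_t-\|u_{t+1}-u_t\|^2\big).$$

Moreover, $\varphi_t(q_t)\le F^*+\varepsilon$ by Theorem 5.4(ii), and $\|\hat g_t-\nabla\varphi(\hat y_t)\|\le\Delta$. Hence

$$\varphi_t(u_{t+1})\le F^*+\varepsilon'+\frac{2\Lambda}{t+1}\big(P_t-\|u_{t+1}-u_t\|^2\big).\tag{12}$$

*The term $\varphi_t(x_t)$.* Since $\delta\le\theta_tr'$, we have $\|x_t-\hat y_t\|\le3\theta_tr'$. By (10) and $\|\nabla\varphi(x_t)\|\le CG(x_t)$,

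$$\varphi(\hat y_t)\le\varphi(x_t)+CG(x_t)\theta_tr'+C\Lambda\theta_t^2r'^2 .$$

As $L\le\Lambda$, this implies $G(\hat y_t)\le C(G(x_t)+\Lambda\theta_tr')$. The lower bound in Theorem 5.4(i) and $r'\le2r$ now give

$$\varphi_t(x_t)\le\varphi(x_t)+C\theta_t^2r'\big(G(x_t)+\Lambda\theta_tr'\big).\tag{13}$$

*Summation.* Let $E_t=t(t+1)(\varphi(x_t)-F^*-\varepsilon')$. Insert (12) and (13) into (11) and multiply by $(t+1)(t+2)$. The terms in $\|u_{t+1}-u_t\|^2$ have a nonpositive sum, because $\theta_t\le2/(t+1)$. We obtain

$$E_{t+1}\le E_t+4\Lambda P_t+Cr'\Big(G(x_t)+\frac{\Lambda r'}{t}\Big)+(t+1)(t+2)\Lambda\delta^2.\tag{14}$$

For $t=0$ the third term is absent, since $\theta_0=1$.

The last terms of (14) sum to at most $\Lambda r'^2$. For $t\ge1$, the target moves by

$$\|q_t-q_{t-1}\|\le\|y_t-x_t\|+\|x_t-y_{t-1}\|+2\delta\le Cr'/t .$$

So for every $T'\le T$,

$$\sum_{t<T'}P_t\le\|u_0-q_0\|^2+4r'\sum_{1\le t<T'}\|q_t-q_{t-1}\|\le Cr'^2\log T .$$

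Let $M=\max_{0\le t\le T}E_t$, which is at least $E_0=0$. For $t\ge1$, the definition of $G$ gives $G(x_t)\le\sqrt{LM}/t+\sqrt{2L\varepsilon'}$. Summing (14) up to the index that attains $M$ yields

$$M\le C\Lambda r'^2\log T+Cr'\sqrt{LM}\log T+CTr'\sqrt{L\varepsilon'} .$$

The middle term is at most $M/2+CLr'^2\log^2T$. Also $L\log T\le L\chi\le\Lambda$, because $\delta\le2r/T^2$. Therefore

$$\varphi(x_T)-F^*\le\varepsilon'+\frac M{T^2}\le\varepsilon'+C\frac{\Lambda r'^2\log T}{T^2}+C\frac{r'\sqrt{L\varepsilon'}}T .$$

The last term is at most $\varepsilon'+CLr'^2/T^2$, which proves the lemma. ∎

In Theorem 5.6 we have $\mathcal A'=\mathcal A$, so the hypothesis on $q$ holds. The theorem follows from Lemma A.4 with $r'=K_1R$ and $\Lambda\le CL\log T$. ∎

### A.4 Proof of Theorem 5.7

All runs use the same $A$ and the same grid, so one application of Theorems 5.4 and 5.5 covers them all. Let $a_j$ and $r_j$ be the start and the trust radius of run $j$. We show by induction that $\varphi(a_j)-F^*\le\Gamma_j$. For $j=0$ and large $K_5$, this follows from $G(0)\le CLr$.

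Suppose that the claim holds for $j$ and that run $j$ is executed. Smoothness forces $\lambda\le L$. Together with $\Gamma_j\ge\varepsilon$ and $\varepsilon\le LR^2$, this gives $r_j\ge\sqrt{\varepsilon/L}$. Hence $\delta\le r_j/T^2\le r_j/4$.

We check the hypothesis on $q$ in Lemma A.4. If $r_j=2r$, then $\mathcal A'=\mathcal A$ and it holds. Otherwise, quadratic growth gives $\operatorname{dist}(W(a_j),\mathcal C)\le\sqrt{2\Gamma_j/\lambda}=r_j/36$, and so

$$\|q(\hat y_t)-a_j\|\le\|q(a_j)-a_j\|+\tfrac12\|\hat y_t-a_j\|\le\frac{r_j}4+\frac{r_j+\delta}2\le r_j .$$

Lemma A.4 and the bound $4r_j\Delta\le\Gamma_j/8+C\Delta^2/\lambda$ now give

$$\varphi(a_{j+1})-F^*\le2\varepsilon+C\frac{\Delta^2}\lambda+\frac{\Gamma_j}8+C\frac{L\chi\log T}{\lambda T^2}\,\Gamma_j .$$

Both $\chi$ and $\log T$ are at most $C(\ell+\log K_4)$, and $\ell\ge\log2$. For large $K_4$, the last term is thus at most $\Gamma_j/8$. For large $K_6$, the condition for executing run $j$ bounds the first two terms together by $\Gamma_j/4$. Hence $\varphi(a_{j+1})-F^*\le\Gamma_j/2=\Gamma_{j+1}$.

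The procedure stops at the first $j$ with $\Gamma_j<8\varepsilon+K_6\Delta^2/\lambda$ and returns $W(a_j)$, which gives the error bound. It executes at most $1+\log_2(K_5LR^2/\varepsilon)=O(\ell)$ runs of $T$ rounds each. ∎
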